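# Among Smooth Invariant Dependence Measures, Only Functions of Mutual Information Allow Fast Exact Updates on Binned Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mutual Information (MI) is one of many dependence measures that satisfy the data processing inequality. We ask which of them can be kept up to date while points are inserted and deleted. We study plug-in estimates on an $m\times m$ grid with linear binning. The measure may be any smooth function of the table that is invariant under random splitting of a category, as data processing requires. For exact maintenance on a real RAM with differentiable instructions, we prove a dichotomy. A function of MI needs constant time per update. Every other such measure needs time $\Omega(m)$, even with amortization and randomization. This is tight for the chi-square and Hellinger measures. If the measure is also additive, fast updates determine MI up to a factor. A separation persists for $n$ categorical points and additive error $n^{-3}$. Here MI needs $O(1)$ cell probes. Deterministic maintenance of a measure that is not a function of MI needs $\Omega((\log m/\log\log m)^2)$ probes, given a polynomial bound on its derivatives. None of the bounds relies on a conjecture.

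## 1 INTRODUCTION

**Motivation.** Anyone who monitors the dependence of two attributes has to choose a measure. A standard requirement is the data processing inequality: processing the attributes separately must not increase their dependence. *Mutual Information* (MI) meets this requirement. So do the chi-square and Hellinger measures, the informations of Rényi and Sibson, and infinitely many others.

On dynamic data there is a second requirement, namely that the estimate is cheap to adjust when a point arrives or expires. Vollmer, Rutter and Böhm [15] studied the complexity of such updates for two nearest-neighbor estimators of MI, and proposed binned data as a next step. They take the measure as given. We ask which measures allow fast updates on binned data at all.

MI does, for a simple reason. It is a signed sum of three entropies, and a point changes only a few terms of each. In the usual formula for chi-square, a point changes the terms of an entire row and column. This leaves open whether chi-square has a better algorithm, and whether some other measure combines both requirements. For smooth measures and exact values, we show that the answer to both questions is no, apart from functions of MI.

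**Challenges.** There are two obstacles. First, we assume no formula for the measure. It may be a sum over cells, a spectral quantity or any nonlinear combination of these. A hard instance must therefore be derived from the mere fact that the measure is not a function of MI. Second, we want a linear lower bound without hardness conjectures. It must hold for machines that can evaluate logarithms and other transcendental functions, since the measures themselves use them.

**Our Contributions.** We consider measures that are *invariant* under random splitting of categories and *smooth*, also as the probability of a category tends to zero. Section 2 has the definitions.

*A local test for MI.* In Section 4 we introduce the *twist* of a measure, a particular third derivative. We prove that a smooth invariant measure whose twists all vanish is a function of MI.

*A dichotomy for exact updates.* In Section 5 we consider points with real coordinates, linearly binned on an $m\times m$ grid. On a real RAM with differentiable instructions, a smooth invariant measure has update time $O(1)$ if it is a function of MI, and $\Omega(m)$ otherwise. To our knowledge, this is the first characterization of MI by computational complexity.

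*Finite precision.* In Section 6 we consider $n$ categorical points, additive error $n^{-3}$ and deterministic cell-probe algorithms. MI needs $O(1)$ probes. Smooth invariant measures with polynomially bounded derivatives need $\Omega((\log m/\log\log m)^2)$ probes unless they are functions of MI. For $f$-informations other than affine functions of MI, continuity of $f$ suffices for a bound of $\Omega(\log m/\log\log m)$.

All results concern plug-in estimates at exact or high precision. They do not rule out coarse approximations or other estimators of the same quantities.

## 2 FUNDAMENTALS

**Tables.** A *table* is a nonzero matrix with entries
$$T_{ij}=\mu_i\nu_jW_{ij},\qquad \mu_i,\nu_j\ge 0,\quad W_{ij}>0. \tag{1}$$
That is, its entries are positive outside of empty rows and columns. Our lower bounds use only such matrices, so the behavior of a measure on other matrices is irrelevant.

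We write $T_{i+}$, $T_{+j}$ and $|T|$ for the row sums, column sums and total. The margins are $p_i=T_{i+}/|T|$ and $q_j=T_{+j}/|T|$. The *ratios* are
$$\omega_{ij}=\frac{T_{ij}}{|T|\,p_iq_j}=\frac{|T|\,W_{ij}}{(W\nu)_i\,(W^\top\mu)_j},$$
where the last expression also makes sense for empty rows and columns. The MI of $T$ is $I(T)=\sum_{ij}p_iq_j\,\omega_{ij}\ln\omega_{ij}$.

**Measures.** A *measure* $D$ assigns a real number to every table of every size, with $D(\lambda T)=D(T)$ for $\lambda>0$. To *split* a row $x$ means to replace it by the rows $\lambda x$ and $(1-\lambda)x$, for some $\lambda\in[0,1]$. Columns are split in the same way.

**Definition 2.1.** A measure is *invariant* if permuting or splitting rows or columns does not change it. It is *smooth* if, for every size, it is a $C^\infty$ function of $(\mu,\nu,W)$ in Equation 1, up to and including the boundary where some $\mu_i$ or $\nu_j$ vanish.

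The data processing inequality implies invariance. This is because splitting is a randomized processing of one attribute, and merging the two parts undoes it. Every smooth function of the margins and ratios is a smooth measure. Smooth invariant examples are the *$f$-informations*
$$I_f(T)=\sum_{ij}p_iq_j\,f(\omega_{ij})$$
with $f\in C^\infty(0,\infty)$, and *Sibson's informations*
$$\frac{\rho}{\rho-1}\ln\sum_j q_j\Big(\sum_i p_i\,\omega_{ij}^\rho\Big)^{1/\rho},\qquad \rho>0,\ \rho\ne1.$$
Smooth functions of finitely many such measures are examples as well. Up to monotone rescaling, $f(t)=t^\rho$ gives chi-square ($\rho=2$), the Hellinger measure ($\rho=1/2$) and the Rényi divergences from independence.

**Estimation.** Let $P$ be a multiset of $n$ points in $[1,m]^2$. *Linear binning* distributes each point over the at most four surrounding grid nodes:
$$T(P)_{ij}=\sum_{(x,y)\in P}\Lambda(x-i)\,\Lambda(y-j),\qquad \Lambda(t)=\max(0,1-|t|).$$
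This is the B-spline binning of order two [5]. For integer points it gives the ordinary contingency table.

**Problem 1 ($D$-Update).** *Starting from $P=\emptyset$, process insertions and deletions of points. After each one, report $D(T(P))$ if $T(P)$ is a table.*

**Model of Computation.** We use a real RAM in which each step reads at most two registers. A step may write a real constant, compare and branch, round down, access memory through an integer address, toss a fair coin, or report a register. It may also apply a function of one or two arguments that is continuously differentiable on an open domain. Any such functions are allowed, for instance arithmetic, roots, $\exp$ and $\ln$. The program may depend on $m$.

Each reported value must be correct with probability at least $2/3$. An algorithm has *amortized update time* $t$ if every sequence of $N$ updates takes at most $Nt+C(m)$ steps in expectation. The term $C(m)$ is arbitrary.

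## 3 RELATED WORK

**MI on Dynamic Data.** For two nearest-neighbor estimators, Vollmer et al. [15] obtain update times $O(n)$ and $O(\log n\log\log n)$, and a lower bound of $\Omega(\log n)$. Other work approximates such estimates [11, 14] or sketches the entropy of discrete streams [9]. Constant-time updates of plug-in entropies are folklore. All of this work studies a fixed measure.

**Characterizations of MI.** Classical characterizations of information measures use identities such as additivity or recursivity [2, 4]. The closest result is by Jiao et al. [10]. They consider measures that equal a reduction of prediction risk under some loss function. For at least three categories, they show that invariance under sufficient statistics leaves only multiples of MI. We require invariance in both attributes, and we replace their assumption on the form of the measure by smoothness and a bound on the running time. Kong [12] combines data processing with a different operational requirement, unbiased estimation from finitely many samples.

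**Computational Complexity.** Berkholz et al. [3] prove conditional dichotomies for the maintenance of conjunctive queries. Their basic hard query corresponds to the form $u^\top Mv$, which is also the obstruction that we find. Frandsen et al. [7] prove unconditional linear bounds for dynamic matrix-vector multiplication in algebraic models. Lemma 5.2 is a differentiable version of their incompressibility argument, and uses ranks of mixed derivatives as Abelson [1] does. The symmetry argument in Lemma 4.1 resembles the calculus of graph parameters by Diao et al. [6]. The main new step is Theorem 4.3, which shows that every smooth invariant measure contains the obstruction unless it is a function of MI.

## 4 THE TWIST OF A MEASURE

In this section $D$ is smooth and invariant. We write $\partial_{ij}D$ for the derivative with respect to entry $(i,j)$, and $D'''$ for the third derivative as a trilinear form. The longer proofs are collected in Appendix A.

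A *twin table* is a positive table $Q$ whose first two rows are equal and whose first two columns are equal. It comes with a marked row $a>2$ and a marked column $b>2$. For even $k$, we obtain $Q^{(k)}$ by splitting each of the two twin rows into $k/2$ equal parts, and likewise the twin columns. The twins are now numbered $1,\dots,k$. We keep the names $a$ and $b$ for the marked row and column.

For $M\in\mathbb R^{k\times k}$ and $u,v\in\mathbb R^k$, let $E(M,u,v)$ be the matrix that contains

1. $M$ where the twin rows meet the twin columns,
2. $u$ where the twin rows meet column $b$,
3. $v$ where row $a$ meets the twin columns,

and zeros elsewhere. Define
$$\tau_k(M,u,v)=D'''(Q^{(k)})\big[E(M,0,0),\,E(0,u,0),\,E(0,0,v)\big].$$
With $w=(1,-1)^\top$, the *twist* of $D$ at $Q$ is $\kappa=\tau_2(ww^\top,w,w)$. We call $D$ *untwisted* if $\kappa=0$ at every twin table.

One nonzero twist yields bilinear forms of arbitrary size.

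**Lemma 4.1.** *If the entries of $u$ and of $v$ each sum to zero, then $\tau_k(M,u,v)=\frac{\kappa k^2}{16}\,u^\top Mv$.*

*Proof.* See Appendix A.1. □

To understand untwisted measures, we add one rare category to each attribute. For a positive table $T$, a positive row $x$, a positive column $y$ and $z>0$, let
$$G_T(x,y,z)=\lim_{\alpha,\beta\downarrow0}\ \partial_{11}D\begin{pmatrix}\alpha\beta z&\alpha x\\ \beta y&T\end{pmatrix}. \tag{2}$$

**Lemma 4.2.** *The limit exists and is a smooth function of $(x,y,z)$. Moreover:*

*(a) If $x$ is row $i$ and $y$ is column $j$ of $T$, then $G_T(x,y,T_{ij})=\partial_{ij}D(T)$.*

*(b) If $D$ is untwisted, then $G_T(x,y,z)=A(x)+B(y)+\gamma\ln z$, where the functions $A,B$ and the number $\gamma$ depend on $T$.*

*Proof.* See Appendix A.2. □

For fixed margins, the gradient of an untwisted measure is therefore parallel to that of MI. Invariance lets us turn this into a global statement that compares tables of different sizes and margins.

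**Theorem 4.3.** *If $D$ is smooth, invariant and untwisted, then $D=g\circ I$ for a function $g$ that is continuous on $[0,\infty)$ and smooth on $(0,\infty)$.*

*Proof.* See Appendix A.3. □

## 5 EXACT UPDATES

### 5.1 The Dichotomy

**Theorem 5.1.** *Let $D$ be a smooth invariant measure. On the real RAM of Section 2, the following holds.*

*(a) If $D=g\circ I$ for some $g$, then $D$-Update has a deterministic solution with $O(1)$ steps per update, including one evaluation of $g$.*

*(b) Otherwise, every solution has amortized update time at least $m/12-O(1)$. The additive constant depends only on $D$.*

For Part (a), let $\eta(t)=t\ln t$ and $\eta(0)=0$. For $T=T(P)$ we have
$$n\,I(T)=\sum_{ij}\eta(T_{ij})-\sum_i\eta(T_{i+})-\sum_j\eta(T_{+j})+\eta(n). \tag{3}$$
We store the entries, the row and column sums, $n$, and the right-hand side. An update changes at most nine terms. By the last paragraph of Appendix A.3, $g$ is smooth on $(0,\infty)$ and thus a valid instruction. The case $I=0$ is handled by a comparison.

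In Part (b), Theorem 4.3 provides a nonzero twist. We encode a matrix $s$ in about $m^2$ stored points, and vectors $u,v$ in about $2m$ new points. The next lemma shows that no preprocessing of $s$ can make these insertions cheap.

**Lemma 5.2.** *Let $F(s,u,v)$ be smooth on an open cube in $\mathbb R^{h^2}\times\mathbb R^h\times\mathbb R^h$. Assume that the $h^2$ vectors $\partial_{u_i}\partial_{v_j}\nabla_sF$ are linearly independent at every point. Consider a program that receives $s$, runs for any finite time, and then receives $u$ and $v$. For almost every input, no run of the program reports $F(s,u,v)$ after fewer than $h^2/2$ further steps.*

*Proof.* See Appendix A.4. □

Appendix A.5 derives the bound of Part (b) for every measure with a nonzero twist. Together with Part (a), this shows that the untwisted measures are exactly the functions of MI.

### 5.2 Consequences

A measure is *additive* if $D(S\otimes T)=D(S)+D(T)$. Here $\otimes$ is the Kronecker product, which describes two independent pairs of attributes.

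**Corollary 5.3.** *A smooth, invariant and additive measure has amortized update time $o(m)$ if and only if it is a constant multiple of MI.*

*Proof.* Such an update time implies $D=g\circ I$ with $g$ continuous. MI is additive and takes all values in $[0,\infty)$, so $g$ is additive and hence linear. The converse is Theorem 5.1(a). □

**Corollary 5.4.** *Sibson's informations need amortized update time $\Omega(m)$. So does $I_f$ for smooth $f$, unless $f(t)=c\,t\ln t+c't+c''$. For $f(t)=t^\rho$ with $\rho>0$ and $\rho\neq1$, the update time is $\Theta(m)$.*

*Proof.* See Appendix A.6. □

### 5.3 Discussion

Neither assumption of Theorem 5.1 can be dropped.

*Invariance is needed in both attributes.* The measure $\sum_{ij}T_{ij}^2/(|T|\,T_{i+})-\sum_jq_j^2$ is smooth and invariant under splitting of rows. It has constant update time if we store $\sum_jT_{ij}^2$ for each row. It is not a function of MI, because splitting all columns evenly halves it.

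*Some regularity is needed.* The indicator of $\operatorname{rank}T\ge3$ satisfies the data processing inequality. It is not a function of MI, since every sufficiently small positive value of MI occurs with both rank two and rank three. To maintain it, draw matrices $U$ and $V$ of size $3\times m$ with uniform entries from $\{1,\dots,32\}$, and update $UTV^\top$ in constant time. The determinant of this product is zero if the rank is below three. Otherwise it is a nonzero polynomial of degree six in $U$ and $V$. By the Schwartz–Zippel lemma, it then vanishes with probability at most $6/32$.

## 6 UPDATES WITH FINITE PRECISION

Theorem 5.1 uses real coordinates and exact arithmetic. We now show that a separation remains without them.

**Problem 2 (Discrete-$D$-Update).** *Process insertions and deletions of points in $\{1,\dots,m\}^2$. After each one, report $D(T(P))$ up to an additive error of $n^{-3}$ if $T(P)$ is a table.*

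We consider deterministic algorithms in the cell-probe model with cells of $\Theta(\log m)$ bits. Computation is free, and the cost is the worst-case number of cells accessed per update.

For samples of at most $m^c$ points, MI needs $O(1)$ probes. We store all counts exactly and round each of the $(m+1)^2$ terms in Equation 3 to a multiple of $(m+1)^{-2}m^{-2c}$. The rounded sum has $O(\log m)$ bits and error at most $n^{-2}$, so dividing by $n$ gives the required accuracy.

A smooth measure is *tame* if for every $K$ there is a $c$ with the following property. At each positive table with total $1$, ratios in $[1/K,K]$ and smallest entry $\delta$, all fourth partial derivatives are at most $c\,\delta^{-c}$ in absolute value. The $f$-informations with smooth $f$ and Sibson's informations are tame. They are built from sums of at most $1/\delta$ terms and from smooth functions evaluated on compact sets that depend only on $K$.

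**Theorem 6.1.** *Let $D$ be smooth, invariant and tame, and not a function of MI. There is a constant $c$ such that Discrete-$D$-Update needs $\Omega((\log m/\log\log m)^2)$ probes on samples of at most $m^c$ points.*

*Proof.* See Appendix A.7. □

For $f$-informations we can do without smoothness. This covers the total variation distance from independence, where $f(t)=|t-1|/2$.

**Theorem 6.2.** *Let $f$ be continuous on $(0,\infty)$ and not of the form $c\,t\ln t+c't+c''$. Then Discrete-$I_f$-Update needs $\Omega(\log m/\log\log m)$ probes on samples of $O(m^2)$ points.*

*Proof.* See Appendix A.8. □

## 7 CONCLUSIONS

We have classified the smooth invariant dependence measures by the cost of maintaining their exact plug-in estimates under linear binning. Functions of MI take constant time on the real RAM, and all others take time at least linear in the number of bins per attribute. Within this class, the demand for fast updates thus determines the measure up to reparametrization. For tame measures, a smaller gap holds at finite precision.

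**Future Work.** Theorem 5.1 does not cover nonsmooth measures such as maximal correlation and total variation. We do not know whether continuity and the data processing inequality suffice for the dichotomy. The cell-probe bounds are far below the $O(m)$ upper bound for chi-square. It also remains open which measures of three or more attributes allow constant update time.

## A FORMAL PROOFS

### A.1 Proof of Lemma 4.1

Permuting the twin rows or the twin columns fixes $Q^{(k)}$ and does not change $D$. Hence $\tau_k(e_{i'}e_{j'}^\top,e_i,e_j)$ depends only on whether $i=i'$ and whether $j=j'$. We can write it as
$$c_0+c_1\delta_{ii'}+c_2\delta_{jj'}+c_3\delta_{ii'}\delta_{jj'}.$$
Multiply by $M_{i'j'}u_iv_j$ and sum over all indices. The first three terms vanish because $u$ and $v$ sum to zero. Thus $\tau_k(M,u,v)=c_3\,u^\top Mv$.

To find $c_3$, let $\tilde w\in\mathbb R^k$ consist of $k/2$ entries $2/k$ followed by $k/2$ entries $-2/k$. The splitting that turns $Q$ into $Q^{(k)}$ turns
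$$Q+E(t_1ww^\top,t_2w,t_3w)\quad\text{into}\quad Q^{(k)}+E(t_1\tilde w\tilde w^\top,t_2\tilde w,t_3\tilde w).$$
These tables have the same value of $D$ for all small $t_1,t_2,t_3$. Differentiating once in each variable at zero gives $\kappa=c_3\|\tilde w\|_2^4=16c_3/k^2$. □

### A.2 Proof of Lemma 4.2

We border $T$ with two rows and two columns:
$$H=\begin{pmatrix}\alpha_1\beta_1z_{11}&\alpha_1\beta_2z_{12}&\alpha_1x_1\\ \alpha_2\beta_1z_{21}&\alpha_2\beta_2z_{22}&\alpha_2x_2\\ \beta_1y_1&\beta_2y_2&T\end{pmatrix}.$$
Here $\alpha_i,\beta_j\ge0$, and the rows $x_i$, columns $y_j$ and numbers $z_{ij}$ are positive. By Definition 2.1, $D(H)$ is smooth in all these parameters.

The derivative $\partial D(H)/\partial z_{ij}$ vanishes if $\alpha_i=0$ or $\beta_j=0$. It therefore equals $\alpha_i\beta_j\Gamma_{ij}$ with the smooth function
$$\Gamma_{ij}=\int_0^1\!\!\int_0^1\frac{\partial^3D(H)}{\partial\alpha_i\,\partial\beta_j\,\partial z_{ij}}\bigg|_{(t\alpha_i,\;t'\beta_j)}dt\,dt'.$$
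For $\alpha_i,\beta_j>0$, the chain rule shows that $\Gamma_{ij}=\partial_{ij}D(H)$. Set the other two weights to zero, delete the resulting empty row and column, and let $\alpha_i,\beta_j\downarrow0$. This shows that the limit in Equation 2 exists, that it is smooth, and that
$$\Gamma_{ij}\big|_{\alpha=\beta=0}=G_T(x_i,y_j,z_{ij}). \tag{4}$$

**Claim 1.** *Split a row or column of a positive table with a rational $\lambda\in(0,1)$. Then the partial derivative of $D$ at each cell equals that at the cell it came from.*

*Subproof.* First split a row into $r$ equal parts, and differentiate the identity between the values of $D$ before and after. For cells outside the row, this gives the assertion directly. For a cell in the row, the old derivative is the average of the $r$ new ones. These are equal by symmetry.

Now let $\lambda=r'/r$. Splitting the two parts further into $r'$ and $r-r'$ equal parts gives the same table as splitting the original row into $r$ equal parts. Applying the first case to both routes proves the claim. Columns are analogous. ∎

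*Part (a).* Let $\alpha=\beta$ be rational. Obtain $T_\alpha$ from $T$ by multiplying row $i$ and then column $j$ by $1+\alpha$. For the given $x$, $y$ and $z=T_{ij}$, the table in Equation 2 arises from $T_\alpha$ by splitting this row and column. Its corner comes from cell $(i,j)$. By Claim 1, the derivative at the corner is $\partial_{ij}D(T_\alpha)$, which tends to $\partial_{ij}D(T)$.

*Part (b).* Fix a row $a$ and a column $b$ of $T$. Give all four weights in $H$ the same value $\alpha$, and set
$$z_{ij}=z,\qquad x_i=x+t\,w_ie_b^\top,\qquad y_j=y+t'w_je_a.$$
For $\alpha>0$ and $t=t'=0$, the table $H$ is a twin table. The quantity
$$\frac{\partial^2}{\partial t\,\partial t'}\sum_{i,j\le2}w_iw_j\Gamma_{ij}\,\bigg|_{t=t'=0}$$
is $\alpha^2$ times its twist, and thus zero. Since the $\Gamma_{ij}$ are smooth, it is also zero for $\alpha=0$. There it equals $4\,\partial_{x_b}\partial_{y_a}G_T(x,y,z)$ by Equation 4. So all mixed derivatives between $x$ and $y$ vanish. The domains are convex, and it follows that $G_T(x,y,1)=A(x)+B(y)$ with smooth $A$ and $B$.

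Rescaling $\alpha$ or $\beta$ does not change the limit in Equation 2. Hence $G_T(x,y,z)$ equals both $G_T(x/z,y,1)$ and $G_T(x,y/z,1)$. This gives
$$A(x/z)-A(x)=B(y/z)-B(y).$$
The left side does not depend on $y$, and the right side does not depend on $x$. Both are therefore a continuous function $\ell(z)$ of $z$ alone. The left side shows that $\ell(zz')=\ell(z)+\ell(z')$, so $\ell(z)=\gamma\ln z$. Finally,
$$G_T(x,y,z)=A(x/z)+B(y)=A(x)+B(y)+\gamma\ln z.\qquad\square$$

### A.3 Proof of Theorem 4.3

By Lemma 4.2, at every positive table there are numbers $A_i$, $B_j$ and $\gamma$ with
$$\partial_{ij}D(T)=A_i+B_j+\gamma\ln T_{ij}.$$
Consider a differentiable curve of positive tables with total $1$ and fixed margins. The terms $A_i$ and $B_j$ do not contribute to the derivative along it, so
$$\dot D=\gamma\sum_{ij}\dot T_{ij}\ln T_{ij}=\gamma\,\dot I. \tag{5}$$

Now let $S$ and $T$ be tables of any sizes with $I(S)=I(T)=c$. We show that $D(S)=D(T)$. By invariance, we may assume that both are positive and have total $1$. If $c=0$, both are products of their margins. They then arise from the table $(1)$ by splitting, and we are done.

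Let $c>0$. Let $S_0$ be the product of the margins of $S$, and put $S_t=(1-t)S_0+tS$ and $\varphi(t)=I(S_t)$. All $S_t$ have the same margins. We have $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(t)=\sum_{ij}\frac{(S-S_0)_{ij}^2}{(S_t)_{ij}}>0.$$
So $\varphi$ is a homeomorphism from $[0,1]$ to $[0,c]$, and its inverse is smooth on $(0,c)$. Define $T_t$ and $\chi(t)=I(T_t)$ in the same way, and let
$$U_\theta=S_{\varphi^{-1}(c-\theta)}\otimes T_{\chi^{-1}(\theta)},\qquad 0\le\theta\le c.$$
This curve of positive tables is continuous on $[0,c]$ and smooth on $(0,c)$. Its margins are fixed, and $I(U_\theta)=(c-\theta)+\theta=c$. Equation 5 and continuity give $D(U_0)=D(U_c)$.

The table $U_0=S\otimes T_0$ arises from $S$ by splitting, because $T_0$ is a product. Likewise, $U_c=S_0\otimes T$ arises from $T$. Hence $D(S)=D(T)$, and $D=g\circ I$ for some $g$.

Finally, let $D=g\circ I$ be any smooth measure. On $[0,I(S)]$ we have $g(\theta)=D(S_{\varphi^{-1}(\theta)})$. Positive tables have arbitrarily large MI. So $g$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. □

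### A.4 Proof of Lemma 5.2

We use the following standard fact. If a $C^1$ function vanishes on a measurable set, then its gradient vanishes almost everywhere on that set. Indeed, the zeros with nonzero gradient form a hypersurface, which is a null set.

The *trace* of a finite run lists the executed instructions, the addresses, and the outcomes of all comparisons, roundings and coin tosses. There are countably many traces. Fix one whose second phase has fewer than $h^2/2$ steps. Let $X$ be the Borel set of inputs that can follow this trace and then receive the correct answer. It suffices to show that $X$ is null. Suppose that it is not.

Replace all rounded values by the constants in the trace. The result is a straight-line program whose values are $C^1$ functions on an open set containing $X$. The second phase reads $r<h^2$ values $\sigma_1(s),\dots,\sigma_r(s)$ left by the first phase. Its output thus has the form
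$$\Phi(\sigma_1(s),\dots,\sigma_r(s),u,v)$$
with a $C^1$ function $\Phi$. The output agrees with $F$ on $X$. By the fact above, almost every point of $X$ satisfies
$$\nabla_sF(s,u,v)\in\operatorname{span}\{\nabla\sigma_1(s),\dots,\nabla\sigma_r(s)\}.$$

By Fubini's theorem, there is an $s$ for which this holds on a set $Y$ of pairs $(u,v)$ of positive measure. Choose a nonzero $\xi\in\mathbb R^{h^2}$ orthogonal to the span. The smooth function $(u,v)\mapsto\xi^\top\nabla_sF(s,u,v)$ vanishes on $Y$. Two more applications of the fact show that all its second derivatives vanish at some point of $Y$. There, $\xi$ is orthogonal to $h^2$ linearly independent vectors of $\mathbb R^{h^2}$, a contradiction. □

### A.5 Proof of Theorem 5.1(b)

By Theorem 4.3, some twin table $Q$ has twist $\kappa\ne0$. By continuity and scaling, we may assume that $Q$ is rational and has total $1$. Let $k=m-O(1)$ be the largest even number for which $Q^{(k)}$ fits into the grid. The remaining rows and columns stay empty. Put $h=k-1$ and $d_i=e_{i+1}-e_i\in\mathbb R^k$ for $i\le h$.

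Let $L$ be a large integer for which $LQ^{(k)}$ is integral. For parameters $s_{ij},u_i,v_j\in(0,1)$ with $i,j\le h$, the sample consists of

1. $L$ points on grid nodes that form the table $LQ^{(k)}$,
2. the $h^2$ points $(i+s_{ij},\,j)$,
3. the $2h$ points $(i+u_i,\,b)$ and $(a,\,j+v_j)$.

Its table is
$$LQ^{(k)}+C+E\Big(\sum_{ij}s_{ij}\,d_ie_j^\top,\ \sum_iu_id_i,\ \sum_jv_jd_j\Big),$$
where the matrix $C$ does not depend on $L$, $s$, $u$ or $v$. Let $F(s,u,v)$ be the value of $D$ at this table.

**Claim 2.** *For large $L$, the function $F$ satisfies the assumption of Lemma 5.2.*

*Subproof.* Dividing the table by $L$ does not change $D$, and the quotient tends to $Q^{(k)}$ uniformly in $(s,u,v)$. By Lemma 4.1,
$$L^3\,\frac{\partial^3F}{\partial s_{i'j'}\,\partial u_i\,\partial v_j}\ \longrightarrow\ \frac{\kappa k^2}{16}\,(d_i^\top d_{i'})\,(e_{j'}^\top d_j)$$
uniformly as $L\to\infty$. Up to a nonzero factor, the limit is the Kronecker product of two $h\times h$ matrices. The first is the Gram matrix of the linearly independent vectors $d_i$. The second is triangular with diagonal entries $-1$. Hence the limit is nonsingular. For large $L$, the matrix of third derivatives is then nonsingular on the whole cube. ∎

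We insert the first two groups of points and then perform $R$ rounds. Each round inserts the third group with new values of $u$ and $v$, and deletes it again.

Consider one round, and treat the values of $u$ and $v$ from earlier rounds as constants. Everything before this round is then a first phase in the sense of Lemma 5.2. By that lemma and Fubini's theorem, almost every choice of the parameters of all rounds has the following property: any round that reports the correct value after its last insertion takes at least $h^2/2$ steps.

Fix such a choice. Each report is correct with probability at least $2/3$, so the expected total time is at least $Rh^2/3$. The number of updates is $L+h^2+4hR$. Letting $R\to\infty$ shows that the amortized update time is at least $h/12$. □

### A.6 Proof of Corollary 5.4

Let $\tilde f(t)=f(t)-tf'(t)$. Differentiation gives
$$|T|\,\partial_{ij}I_f=f'(\omega_{ij})+\sum_{j'}q_{j'}\tilde f(\omega_{ij'})+\sum_{i'}p_{i'}\tilde f(\omega_{i'j})-\sum_{i'j'}p_{i'}q_{j'}\,(f+\tilde f)(\omega_{i'j'}).$$
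Take $T=(1)$ and $x=y=1$ in Equation 2. The ratio at the corner tends to $z$, and the other three ratios tend to $1$. The probabilities of the new row and column tend to $0$. Hence $G_T(1,1,z)=f'(z)+\text{const}$. For Sibson's information, the same limit gives $\frac{\rho}{\rho-1}z^{\rho-1}+\text{const}$.

By Lemma 4.2(b), the measure has a nonzero twist unless this function has the form $\gamma\ln z+\text{const}$. That happens only for the stated $f$. Appendix A.5 now gives the lower bounds.

For $f(t)=t^\rho$ we have
$$I_f=n^{\rho-2}\sum_{T_{ij}>0}T_{ij}^\rho\,(T_{i+}T_{+j})^{1-\rho}.$$
An update changes only the summands in two rows and two columns. These can be recomputed in $O(m)$ steps. □

### A.7 Proof of Theorem 6.1

We reduce from *weighted range counting*. In this problem, $N$ points in the plane are inserted, with nonnegative integer coordinates and weights of $\Theta(\log N)$ bits. A query point asks for the total weight of the points that it dominates. Larsen [13] proves that, with cells of $\Theta(\log N)$ bits and worst-case update time $t_u$, the query time is $\Omega\big((\log N/\log(t_u\log N))^2\big)$.

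Take $Q$, $\kappa$ and $k$ as in Appendix A.5. Let $L=rk^{c_1}$, where $r$ is a common denominator of $Q$ and the integer $c_1\ge6$ is chosen below. Then $LQ^{(k)}$ is integral. Let $M$ be an integer matrix with entries in $[0,k]$. Let $u,v$ be integer vectors with entries in $[-k,k]$ that each sum to zero. For $\epsilon\in[0,1]^3$, put
$$T_\epsilon=LQ^{(k)}+E(\epsilon_1M,\epsilon_2u,\epsilon_3v).$$
For $\epsilon\in\{0,1\}^3$, these are the tables of samples with between $L$ and $L+k^3$ points.

**Claim 3.** *For a suitable constant $c_1$ and large $k$, the values of $D$ at these eight tables, each with error at most $L^{-3}$, determine $u^\top Mv$.*

*Subproof.* The alternating sum of the exact values is
$$\Delta=\sum_{\epsilon\in\{0,1\}^3}(-1)^{3-\epsilon_1-\epsilon_2-\epsilon_3}D(T_\epsilon)=\frac1{L^3}\int_{[0,1]^3}D'''(T_\epsilon/L)\big[E(M,0,0),E(0,u,0),E(0,0,v)\big]\,d\epsilon.$$
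The table $Q^{(k)}$ has the same ratios as $Q$, and its entries are $\Omega(k^{-2})$. On the segment from $Q^{(k)}$ to $T_\epsilon/L$, every entry stays within a factor of two of its initial value. By tameness, the fourth partial derivatives on this segment are at most $k^{c_2}$ in absolute value, where $c_2$ does not depend on $c_1$.

The segment has $\ell_1$-length at most $3k^3/L$. The three directions have $\ell_1$-norms at most $k^3$, $k^2$ and $k^2$. Lemma 4.1 yields
$$\Big|L^3\Delta-\frac{\kappa k^2}{16}\,u^\top Mv\Big|\le\frac{3k^{c_2+10}}{L}\le1$$
for a large enough $c_1$. The eight errors change $L^3\Delta$ by at most $8$. Once $|\kappa|k^2/16>18$, rounding recovers the integer $u^\top Mv$. ∎

Choose $N=k^{\Theta(1)}$ so small that there are fewer than $k$ possible weighted points and fewer than $k$ possible queries, and that $N$ and all weights are at most $k$. Index rows $i<k$ by the weighted points and columns $j<k$ by the queries. Let $M_{ij}$ be the weight of $i$ if $j$ dominates it. All other entries are zero, including those in row $k$ and column $k$.

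We keep four copies of a structure for Discrete-$D$-Update, one for each pair $(\epsilon_1,\epsilon_2)$, and start with $u=v=0$. Their initial memory does not depend on the input. It can therefore be built into the cell-probe algorithm at no cost.

To insert the weighted point $i$, we add $e_i-e_k$ to $u$. This moves one sample point in two of the copies. To answer query $j$, we set $v=e_j-e_k$ in all four copies and then reset it to zero. The reports provide all eight values in Claim 3, and $u^\top Mv$ is the answer to the query.

If an update costs $t$ probes, both operations cost $O(t)$ probes. Larsen's bound gives $t=\Omega((\log m/\log\log m)^2)$. □

### A.8 Proof of Theorem 6.2

Let $\Psi(z,R,C,N)=\frac{RC}{N}f\big(\frac{Nz}{RC}\big)$, so that $nI_f=\sum_{ij}\Psi(T_{ij},T_{i+},T_{+j},n)$. For fixed $N$, the *mixed difference* of $\Psi$ over a box $[z_0,z_1]\times[R_0,R_1]\times[C_0,C_1]$ is the alternating sum over its eight corners.

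**Claim 4.** *Some mixed difference is nonzero.*

*Subproof.* With $\phi(s)=e^{-s}f(e^s)$ we have $\Psi=z\,\phi(\ln\frac{Nz}{RC})$. Suppose that all mixed differences vanish. Then for all $t,t'$, the expression
$$e^s\big(\phi(s+t+t')-\phi(s+t)-\phi(s+t')+\phi(s)\big)$$
does not depend on $s$. The same holds for every convolution $\bar\phi$ of $\phi$ with a smooth function of compact support. Differentiating in $s$, $t$ and $t'$ gives $\bar\phi'''+\bar\phi''=0$. So $\bar\phi$ lies in the span of $1$, $s$ and $e^{-s}$. This span is closed under locally uniform limits and hence contains $\phi$. Then $f$ has the excluded form. ∎

By continuity, we may choose the box and $N$ rational. Scaling all four arguments by $\lambda$ scales $\Psi$ by $\lambda$. Replacing $(R,C,N)$ by $(\lambda R,\lambda C,\lambda^2N)$ leaves $\Psi$ unchanged. So we may assume that all values are integers, that $R_0,C_0>z_1$, and that $N>R_1+C_1$.

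Apply the second scaling once more with $\lambda=m$, and let $n=m^2N$. The scaled box is a union of $O(m^2)$ boxes $[z_0,z_1]\times[R,R+1]\times[C,C+1]$ with integers $R$ and $C$. Mixed differences add up, so one of these boxes has a mixed difference $\theta$ with $|\theta|=\Omega(m^{-2})$. Fix its $R$ and $C$.

Let $h=\lfloor(m-1)/2\rfloor$, $M\in\{0,1\}^{h\times h}$ and $u,v\in\{0,1\}^h$. We build a block of size $2h\times2h$. For $i,j\le h$, cells $(i,j)$ and $(h+i,h+j)$ contain $z_{M_{ij}}$, and cells $(i,h+j)$ and $(h+i,j)$ contain $z_{1-M_{ij}}$. The row and column sums of the block do not depend on $M$.

An extra column raises the sum of row $i$ to $R+u_i$, and an extra row raises the sum of column $j$ to $C+v_j$. Here $u_i=v_j=0$ for indices above $h$. The remaining corner cell raises the total to $n$. By our choice of constants, all entries are positive. Changing a bit of $u$ or $v$ moves one point from or to the corner cell.

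Take the alternating sum of $I_f$ over the eight tables in which each of $M,u,v$ is kept or replaced by zero. The term of a cell cancels unless it depends on all three, which leaves only the cells with $i,j\le h$. The sum is therefore $\frac\theta n\,u^\top Mv$. Since $|\theta|/n=\Omega(n^{-2})$, reports with error $n^{-3}$ determine $u^\top Mv$ for large $m$.

Finally, let $M_{ij}=1$ exactly if $i\le j$, and let $v=e_j$. With four copies as in Appendix A.7, we maintain the prefix sums of the bit vector $u$ with $O(1)$ updates per operation. Fredman and Saks [8] prove that even the parities of these sums need $\Omega(\log h/\log\log h)$ probes per operation when cells have $O(\log h)$ bits. □
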